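# The Optimal Uniform Non-Ergodic Exponent of Lagrangian-PPA Based Contraction Methods Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** You, Fu and He proved convergence and an ergodic rate for their Lagrangian-PPA based contraction method, with proximal parameters $rs\ge\frac12\|A^TA\|$ and relaxation factor $\gamma\in[1,2)$. We study the last predictor of the same method for linearly constrained convex programs that have a saddle point. For all $rs>\frac14\|A^TA\|$ and $\gamma\in(0,2)$, its residual, constraint violation and objective error are $O(N^{-1/4})$ after $N$ iterations. Among dimension-free residual bounds, no larger exponent holds throughout even the original parameter range. For equality constraints and $\gamma=1$, the dimension-free rate improves to $O(N^{-1/2})$ when $rs>\frac34\|A^TA\|$, and the constant $\frac34$ cannot be lowered.

**Key words:** *convex optimization, contraction methods, non-ergodic convergence rate, lower bounds*

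**Mathematics Subject Classification:** *90C25, 90C30*

## 1 Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b\ (\text{or }Ax\ge b),\ x\in\mathcal X\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, the function $\theta:\mathbb R^n\to\mathbb R$ is convex, and $\mathcal X$ is closed and convex. Its Lagrangian is $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ on $\Omega=\mathcal X\times\Lambda$, with $\Lambda=\mathbb R^m$ for equalities and $\Lambda=\mathbb R^m_+$ for inequalities. With $u=(x,\lambda)$ and $F(u)=(-A^T\lambda,\,Ax-b)$, the saddle points of $L$ are the solutions of

$$u^*\in\Omega,\qquad\theta(x)-\theta(x^*)+(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega.\tag{1.2}$$

We assume throughout that a saddle point $u^*$ exists.

You, Fu and He [15] solve (1.1) by a prediction-correction method with proximal parameters $r,s>0$ and a relaxation factor $\gamma$. Their rate theorem [15, Theorem 5.3] bounds the gap at a weighted average of the predictors by $O(1/N)$. It gives no rate for the current predictor, which retains structure, such as low rank, that averaging destroys.

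We analyze the unmodified method under the conditions

$$\|A^TA\|\le\beta^2rs,\qquad0<\beta<2,\qquad0<\gamma<2.\tag{1.3}$$

The setting of [15] is $\beta=\sqrt2$ and $\gamma\in[1,2)$. Let $R_N$ be the residual of the $N$-th predictor and $d$ the initial distance to $u^*$, as defined in (2.3). We ask for which $\nu$ the bound

$$R_N^2\le\frac{C\,d^2}{(N+1)^{\nu}},\qquad\forall N\ge0,\tag{1.4}$$

holds for all problems satisfying (1.3), with $C$ depending only on $\beta,\gamma,\nu$. We prove the following.

1. The bound holds for every $\nu<1-\gamma/4$. In particular, $R_N=O(N^{-1/4})$ in the whole range (1.3) (Theorem 4.2).
2. It holds with $\nu=1$ if $\gamma+\beta<2$. For equality constraints it also holds with $\nu=1$ if $\gamma=1$ and $\beta^2<4/3$ (Theorem 5.2).
3. It fails for some $\nu<1$ if $\beta^2\gamma(4-\gamma)>4$. For each $\beta\in(1,2)$ and each $\nu>1/2$, it fails once $\gamma$ is close enough to $2$ (Theorem 6.4).

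Thus $1/4$ is the best residual exponent that is valid for all parameters. The counterexamples depend on $N$, and their dimension is not fixed.

Section 2 recalls the method and the earlier results. Section 3 develops estimates for the predictors. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

## 2 Preliminaries of the Contraction Method and the Motivation

Given $u^k=(x^k,\lambda^k)$, the method of [15] takes an Arrow–Hurwicz step [1] as its predictor:

$$\tilde x^k=\arg\min_{x\in\mathcal X}\Big\{L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\qquad\tilde\lambda^k=P_\Lambda\Big[\lambda^k-\frac1s(A\tilde x^k-b)\Big].\tag{2.1}$$

Put

$$Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad H=\begin{pmatrix}rI&0\\0&sI\end{pmatrix},\qquad g^k=H^{-1}Q(u^k-\tilde u^k).$$

The correction is

$$u^{k+1}=u^k-\alpha_kg^k,\qquad\alpha_k=\gamma\,\frac{(u^k-\tilde u^k)^TQ(u^k-\tilde u^k)}{\|g^k\|_H^2},\tag{2.2}$$

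with $\alpha_k=\gamma$ if $g^k=0$. We write

$$R_k=\|g^k\|_H,\qquad d=\|u^0-u^*\|_H.\tag{2.3}$$

Convergence under (1.3) is known from He and Yuan [6] and from Latafat and Patrinos [8, Theorem 3.1]. Xu and He [14] recently proved convergence of the same correction with adaptive proximal parameters.

The closest non-ergodic result is [8, Theorem 3.2]. Specialized to (2.2), it shows that $R_k$ is nonincreasing, and hence that (1.4) holds with $\nu=1$, provided $\gamma\le2(2-\beta)/(2+\beta)$. For $\gamma\ge1$ this requires $rs\ge\frac94\|A^TA\|$, which excludes the small proximal parameters that motivated [15].

The constant $3/4$ is familiar as a *convergence* threshold for fixed-step methods of Chambolle–Pock type [3, 5, 9]. Here it separates two different rates of a convergent method. Faster non-ergodic rates are available if the iteration is changed by momentum or anchoring; see, for example, [10, 17].

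Our upper bounds do not require $R_k$ to be monotone. They use the fact that the primal and dual optimality conditions are monotone *separately*. This makes the asymmetry of $Q$ negligible over long displacements, which is why the exponent does not deteriorate to zero at the boundary of (1.3).

Several of our tools come from elsewhere. Section 3 uses the transportation formula for monotone operators [2] and compares the current point with averages of past points, as in [16]. Section 4 doubles the time variable as in [7], is related to the random-walk estimates of [4], and selects a time as in Pliss's lemma [12]. Section 6 combines interpolation by convex sets [13] with the superposition of time shifts used in [11].

## 3 Estimates for the Predictors

Replace $(x,\lambda,A,b)$ by $(\sqrt r\,x,\sqrt s\,\lambda,A/\sqrt{rs},b/\sqrt s)$. We may then assume that $r=s=1$, $H=I$ and $\|A\|\le\beta$. The letters $c,C$ denote positive constants independent of the problem, the starting point and the iteration number.

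For $v=(v_x,v_\lambda)$ define

$$K(v)=v_\lambda^TAv_x,\qquad S(v)=v^TQ^{-1}v=\|v\|^2-K(v).$$

Since $|K(v)|\le\frac\beta2\|v\|^2$, the form $S$ is positive definite. The method satisfies

$$\tilde u^k=u^k-Q^{-1}g^k,\qquad\alpha_k\|g^k\|^2=\gamma S(g^k),\qquad\gamma(1-\beta/2)\le\alpha_k<4.\tag{3.1}$$

We admit an extra index $*$, with $\tilde u^*=u^*$ and $g^*=0$. For two indices $i,j$, let $\Delta$ denote the value at $i$ minus the value at $j$, and put $\mu_{ij}=\Delta g^T\Delta\tilde u$.

**Lemma 3.1.** *For all indices $i,j$,*

$$\Delta g_x^T\Delta\tilde x+K(\Delta\tilde u)\ge0,\qquad\Delta g_\lambda^T\Delta\tilde\lambda-K(\Delta\tilde u)\ge0.\tag{3.2}$$

*Consequently $\mu_{ij}\ge0$, and*

$$|K(\Delta u)|\le C\|\Delta g\|(\|\Delta u\|+\|\Delta g\|),\qquad\|u^k-u^*\|\le d,\qquad\sum_k\|g^k\|^2\le Cd^2.\tag{3.3}$$

*Proof.* The optimality conditions of (2.1) are

$$g_x^k+A^T\tilde\lambda^k\in\partial\theta(\tilde x^k)+N_{\mathcal X}(\tilde x^k),\qquad g_\lambda^k-(A\tilde x^k-b)\in N_\Lambda(\tilde\lambda^k).$$

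They also hold for the index $*$. Monotonicity of the two right-hand sides gives (3.2), and adding the two inequalities gives $\mu_{ij}\ge0$.

By (3.2), $|K(\Delta\tilde u)|\le\|\Delta g\|\|\Delta\tilde u\|$. Together with (3.1), this proves the first part of (3.3). Finally, $\mu_{k*}\ge0$ and (3.1) yield

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(2-\gamma)\alpha_kS(g^k),$$

which proves the rest. □

The same optimality conditions give

$$\theta(\tilde x^k)-\theta(x)+(\tilde u^k-u)^TF(u)\le(\tilde u^k-u)^Tg^k,\qquad\forall u\in\Omega.$$

Hence the gap of [15, (5.3)] at $\tilde u^k$ is at most $R_k$. By (2.1), so is the constraint violation. Taking $u=(x^*,0)$ for one direction and using the saddle point inequality for the other, we also get

$$|\theta(\tilde x^k)-\theta(x^*)|\le C(d+\|\lambda^*\|)R_k.$$

It therefore suffices to estimate $R_k$.

Fix $\ell\ge12$ and put $\rho_k=\alpha_k/\ell\le1/3$. Define probability weights $\pi_k$ on $\{*,0,\dots,k-1\}$ as follows. The weight $\pi_0$ is concentrated at $*$. To obtain $\pi_{k+1}$, multiply $\pi_k$ by $1-\rho_k$ and give mass $\rho_k$ to $k$. Set

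$$\bar g^k=\sum_j\pi_k(j)g^j,\qquad\delta^k=g^k-\bar g^k,\qquad w^k=\sum_j\pi_k(j)u^j-u^k,$$

$$B_k=\frac12\sum_{i,j}\pi_k(i)\pi_k(j)\mu_{ij},\qquad D_k=\sum_j\pi_k(j)\mu_{kj},\qquad T_k=B_k+D_k+\pi_k(*)d^2,$$

$$U_k=\|\delta^k\|^2+\|\bar g^k\|^2,\qquad E_k=\|w^k\|^2+\tfrac32\ell B_k+\ell\pi_k(*)d^2.$$

We omit the index $k$ when it is clear. Both $w^k$ and $\ell\bar g^k$ satisfy the recursion $v^{k+1}=(1-\rho_k)v^k+\alpha_kg^k$. Therefore

$$\xi^k:=w^k-\ell\bar g^k=\pi_k(*)(u^*-u^0),\qquad\|\xi^k\|^2\le T_k,\qquad w^{k+1}+\rho\xi=w+\alpha\delta.\tag{3.4}$$

**Lemma 3.2.** *With $C$ independent of $\ell$, we have*

$$E_{k+1}\le E_k+\alpha_k\big[\alpha_k\|\delta^k\|^2-2S(\delta^k)-\tfrac12T_k\big],\tag{3.5}$$

$$|(\delta^k)^T\bar g^k|+|K(\bar g^k)|\le C(U_k+T_k)/\ell.\tag{3.6}$$

*Proof.* Let $y=\tilde u^k-\sum_j\pi_k(j)\tilde u^j=-w-Q^{-1}\delta$. Every quadratic form $\mathcal Q$ satisfies

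$$\mathcal Q\Big(v-\sum_j\pi(j)v^j\Big)=\sum_j\pi(j)\mathcal Q(v-v^j)-\frac12\sum_{i,j}\pi(i)\pi(j)\mathcal Q(v^i-v^j).$$

Apply this to the two forms in (3.2) and to their sum. We obtain

$$|K(y)|\le\|\delta\|\|y\|+B,\qquad\delta^Tw=B-D-S(\delta).\tag{3.7}$$

Since $\ell\bar g=w-\xi=-y-Q^{-1}\delta-\xi$, this proves (3.6).

By (3.4), (3.7) and $\|w^{k+1}\|\le2d$,

$$\|w^{k+1}\|^2-\|w\|^2\le\alpha\big[\alpha\|\delta\|^2-2S(\delta)+2B-2D+4\pi_k(*)d^2/\ell\big].$$

Moreover, $B_{k+1}=(1-\rho)^2B+\rho(1-\rho)D$, so $\frac32\ell(B_{k+1}-B)\le\alpha(\frac32D-\frac52B)$. The last term of $E_k$ decreases by $\alpha\pi_k(*)d^2$. Adding these three relations gives (3.5). □

**Lemma 3.3.** *Let $c_0=\frac14(2-\gamma)(1-\beta/2)$. For a sufficiently large $\ell=\ell(\beta,\gamma)$, the numbers $\hat E_k=E_k-2\ell S(\bar g^k)$ satisfy $\hat E_0\le Cd^2$, $\|g^k\|^2\le C\hat E_k$, and*

$$\hat E_{k+1}\le\big[1+\alpha_k(2-\alpha_k-2c_0)/\ell^2\big]\hat E_k,\tag{3.8}$$

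$$\hat E_{k+1}\le(1-\alpha_k/\ell^2)\hat E_k+C\|g^k\|^2.\tag{3.9}$$

*Proof.* We have $\hat E_0=(1+\ell)d^2$. Also $\hat E_k\ge0$, because $\|w\|^2\ge\frac12\ell^2\|\bar g\|^2-\|\xi\|^2$. Put $e=(U+T)/\ell$. By (3.4) and (3.6),

$$\hat E/\ell^2=\|\bar g\|^2+O(e),\qquad\|g\|^2=U+O(e),\qquad S(\bar g)=\|\bar g\|^2+O(e).$$

Combine (3.5) and (3.1) with the identity $S(\bar g^{k+1})-S(\bar g)=\rho[S(g)-S(\bar g)-(1-\rho)S(\delta)]$. This gives

$$\begin{aligned}(\hat E_{k+1}-\hat E_k)/\alpha&\le(2-\alpha)\|\bar g\|^2-(2-\gamma)S(g)-T/2+O(e)\\&\le(2-\alpha-2c_0)\hat E_k/\ell^2-2c_0U-T/2+O(e).\end{aligned}$$

For large $\ell$, the last three terms sum to at most $-c_0U$. This proves (3.8). Since $\hat E_{k+1}\ge0$, it also proves $\|g\|^2\le2U\le C\hat E_k$. For (3.9), insert $3\hat E_k/\ell^2\le3\|g\|^2+O(e)$ before absorbing the error. □

## 4 Convergence Rate in a Non-Ergodic Sense

The idea of this section is that the squared distance between two iterates, viewed as a function of their time lag, satisfies an approximate heat inequality with diffusion coefficient $2-\alpha_k$. This coefficient can be negative, so we first consider terminal indices before which it is positive on average.

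**Lemma 4.1.** *Let $\frac12\le\nu<1-\frac\gamma4$. Suppose that $J\ge1$ satisfies*

$$\sum_{j=k}^{J-1}\alpha_j(2-\alpha_j-c_0)\ge0,\qquad0\le k<J.\tag{4.1}$$

*Then $\sum_{k<J}(J-k)^{-\nu}\|g^k\|^2\le CJ^{-\nu}d^2$.*

*Proof.* **Step 1: an identity in two time variables.** Let $t_k=\sum_{j<k}\alpha_j$ and $\bar t=t_J$. For $t\in[t_k,t_{k+1})$ put

$$\vartheta=t-t_k,\quad g(t)=g^k,\quad u(t)=u^k-\vartheta g^k,\quad\chi(t)=1-\vartheta,\quad\psi(t)=S(g^k)-\vartheta\|g^k\|^2.$$

At $\bar t$ we use left limits. Note that $-3\le\chi\le1$.

Double integrals are taken over $0\le t'\le t\le\bar t$, and a prime denotes evaluation at $t'$. Let

$$h=t-t',\qquad W=\tfrac12\|u-u'\|^2,\qquad Z=K(u-u').$$

Let $\mu=\mu_{ij}$ when $t$ and $t'$ lie in steps $i$ and $j$. Substituting $\tilde u^k=u(t)+(\vartheta I-Q^{-1})g(t)$ into $\mu_{ij}$ gives

$$W_t+W_{t'}+\mu+\psi+\psi'=(\chi+\chi')g^Tg'-2K(g,g'),\tag{4.2}$$

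where $K(\cdot,\cdot)$ is the symmetric bilinear form of $K$. We also have

$$g^Tg'=-\partial_{t'}W_t=-\partial_tW_{t'},\qquad-2K(g,g')=\partial_{t'}Z_t.$$

**Step 2: the test function.** For a large parameter $\tau_*$, define

$$\tau(t,t')=\tau_*+\int_t^{\bar t}\chi+\int_{t'}^{\bar t}\chi.$$

The integral of $2\chi$ over step $k$ is $\alpha_k(2-\alpha_k)$. Hence (4.1) implies

$$c(\tau_*+\bar t-t')\le\tau\le\tau_*+2(\bar t-t').\tag{4.3}$$

Put $\varpi(\tau)=\tau^{-1/2}\max(\tau,2\tau_*)^{1/2-\nu}$, which is comparable to $\tau^{-\nu}$. Write $\tau_0(z)=\tau(z,z)$, $\varpi_0=\varpi(\tau_0)$ and $y=h/\sqrt\tau$. For a function $f$ on $[0,\infty)$, let

$$[f]=\varpi(\tau)\tau^{-1/2}f(y).$$

Below, $o(1)$ refers to $\tau_*\to\infty$, uniformly in the problem and in $J$.

Let $f\ge0$ be continuous with $f(y)=O(e^{-y/4})$, and let $a\in[0,1]$. Integrating along the segment $(t,t')=(z+ah,\,z-(1-a)h)$ inside the triangle gives, uniformly in $z$ and $a$,

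$$\int[f]\,dh\le\Big(\int_0^\infty f+o(1)\Big)\varpi_0(z).\tag{4.4}$$

The range $h>\tau_0(z)^{3/4}$ contributes only $o(1)\varpi_0(z)$, and equality holds in (4.4) if the segment contains all $h\le\tau_0(z)^{3/4}$.

To verify these assertions, note that $\tau\ge c\tau_0(z)$ and $|\tau-\tau_0(z)|\le3h$. Substitute $y_0=h/\sqrt{\tau_0(z)}$ and divide by $\varpi_0(z)$. The integrand is then at most $Ce^{-c\sqrt{y_0}}$, and it tends to $f(y_0)$ uniformly on bounded sets.

Fix $\varepsilon\in(0,1)$ and define

$$\Phi(y)=ye^{-y^2/4}+\varepsilon e^{-y},\qquad\varphi=[\Phi],\qquad\hat\varphi=[e^{-y/2}].$$

Constants may now depend on $\varepsilon$, except those denoted $C_*$. Regard $\varphi$ as a function of $(\tau,h)$, so that $\partial_t=\partial_h-\chi\partial_\tau$ and $\partial_{t'}=-\partial_h-\chi'\partial_\tau$. Differentiation gives

$$|\varphi_h|\le C\tau^{-1/2}\varphi,\qquad|\varphi_\tau|+|\varphi_{hh}|+\sqrt\tau\,|\varphi_{h\tau}|\le C\hat\varphi/\tau,$$

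$$\tau(\varphi_{hh}-\varphi_\tau)=\varepsilon\big[(2-y/2)e^{-y}\big]+(\nu-\tfrac12)\mathbf 1_{\{\tau>2\tau_*\}}\varphi.\tag{4.5}$$

**Step 3: error terms.** Define

$$G=\int_0^{\bar t}\varpi_0S(g),\qquad G_0=\varpi_0(0)d^2,\qquad\mathcal M=\iint\varphi\mu,\qquad\mathcal B=\int_0^{\bar t}(\varphi W)(\bar t,t')\,dt'.$$

Call a quantity *negligible* if its absolute value is at most $o(1)(G+\mathcal M+\mathcal B)+CG_0$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to negligible quantities.

Let $Y=\|g\|^2+\|g'\|^2+W/\tau$. By Jensen's inequality,

$$S(u-u')/\tau\le y^2\int_0^1S(g(t-ah))\,da.\tag{4.6}$$

With (4.4), this yields $\iint\hat\varphi Y\le C_*G$. The integrals of the following terms are therefore negligible:

- in the interior, $O(\tau^{-1/2}(\hat\varphi Y+\varphi\mu))$;
- on the edge $t'=0$, $O(\varphi d^2)$, by (4.4);
- on the diagonal, $O(\varphi\|g\|^2)$, since $\varphi\le C\tau_*^{-1/2}\varpi_0$ there;
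- on the edge $t=\bar t$, $O(\varphi\|g'\|\sqrt W)$ and $O(\tau^{-1/2}\varphi(W+\|g\|^2+\|g'\|^2))$.

For the last item, use the Cauchy–Schwarz inequality and the edge estimates

$$\int\varphi\|g'\|^2dt'\le C\tau_*^{-1/2}G,\qquad\int\varphi\|g\|^2dt'\le C\varpi_0(\bar t)\|g^{J-1}\|^2\le CG.$$

By (3.3) and (4.2), we also have

$$|W_t|+|W_{t'}|+|Z_t|+|Z|\le C\sqrt\tau\,Y,\qquad|W_t+W_{t'}|\le\mu+CY.\tag{4.7}$$

**Step 4: integration by parts.** Multiply (4.2) by $\varphi$ and integrate. The functions $W,W_t,W_{t'},Z,Z_t$ vanish on the diagonal and are $O(d^2)$ everywhere. Every term discarded below is of a type listed in Step 3.

First,

$$\iint\varphi(W_t+W_{t'})\approx\mathcal B+\iint(\chi+\chi')\varphi_\tau W.$$

Next, integrate by parts in $t'$, use the second estimate in (4.7), and integrate by parts in $t'$ again:

$$\iint\varphi\chi\,g^Tg'\approx-\iint\chi\varphi_hW_t\approx\iint\chi\varphi_hW_{t'}\approx\iint\chi\varphi_{hh}W.$$

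The discontinuous factor $\chi(t)$ is never differentiated. The same operations in the variable $t$ give

$$\iint\varphi\chi'g^Tg'\approx\iint\chi'\varphi_hW_{t'}\approx-\iint\chi'\varphi_hW_t\approx\iint\chi'\varphi_{hh}W.$$

The coupling term disappears, by the bound on $Z$ in (4.7):

$$\iint\varphi\,\partial_{t'}Z_t\approx\iint\varphi_hZ_t\approx-\iint(\partial_t\varphi_h)Z\approx0.$$

Finally, (3.1) gives $\psi=(1-\gamma/2)S(g)+(\alpha_k/2-\vartheta)\|g\|^2$. The last term has the continuous primitive $\frac12\vartheta(\alpha_k-\vartheta)\|g\|^2$, which is $O(\|g\|^2)$ and vanishes at $0$ and $\bar t$. One integration by parts shows that its contribution is negligible, and the same holds for $\psi'$. Altogether,

$$\mathcal B+\mathcal M+\Big(1-\frac\gamma2\Big)\iint\varphi\,\big(S(g)+S(g')\big)\approx\iint(\chi+\chi')(\varphi_{hh}-\varphi_\tau)W.\tag{4.8}$$

**Step 5: comparison of the two sides.** Let $G_1$ be the part of $G$ coming from times $z\le\bar t-\tau_*/4$.

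We apply the equality case of (4.4), with $\int\Phi\ge2$. For $a=1$ it is valid when $z\le\bar t-\tau_*/4$. For $a=0$ it is valid when $z\ge\tau_0(z)$. At times $z<\tau_0(z)$ we have $\tau_0(0)\le3\tau_0(z)$, so these times contribute at most $CG_0$ to $G$. Thus the integral term on the left of (4.8) is at least $(2-\gamma)(G+G_1)$, up to a negligible quantity.

On the right of (4.8), use (4.5), $\chi+\chi'\le2$, the identity $2W=S(u-u')+Z$, and (4.6). The right side is

$$\lesssim C_*\varepsilon G+\Big(\nu-\frac12\Big)\int_0^1\!\iint_{\tau>2\tau_*}[y^2\Phi]\,S(g(t-ah))\,dt'\,dt\,da.$$

Suppose $z=t-ah>\bar t-\tau_*/4$. Then $\tau_0(z)\le\frac32\tau_*$, so $\tau>2\tau_*$ forces $h\ge\tau_*/6>\tau_0(z)^{3/4}$. This part is negligible. For the other $z$, apply (4.4) with $\int y^2\Phi=8+2\varepsilon$. We conclude that

$$\mathcal B+\mathcal M+(2-\gamma)(G+G_1)\lesssim(8\nu-4)G_1+C_*\varepsilon G.$$

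Now $0\le G_1\le G$ and $8\nu-4<2(2-\gamma)$. Choosing first $\varepsilon$ small and then $\tau_*$ large gives $G\le CG_0$. By (4.3) and (3.1), this is the assertion. □

**Theorem 4.2.** *Assume (1.3), and let $\nu<1-\gamma/4$. For either type of constraint in (1.1), the method (2.1)–(2.2) satisfies*

$$R_N^2\le C(\beta,\gamma,\nu)\,d^2\,(N+1)^{-\nu},\qquad\forall N\ge0.$$

*In particular, $R_N\le C(\beta,\gamma)\,d\,(N+1)^{-1/4}$.*

*Proof.* We may assume $\nu\ge1/2$. Choose $J\in\{0,\dots,N\}$ to minimize $\sum_{j=J}^{N-1}\alpha_j(2-\alpha_j-c_0)$. Minimality implies (4.1). By (3.9) and Lemma 4.1,

$$\hat E_J\le Ce^{-cJ}d^2+C\sum_{k<J}e^{-c(J-k)}\|g^k\|^2\le C(J+1)^{-\nu}d^2.$$

This also holds if $J=0$. The minimal sum is nonpositive, so (3.8) gives $\hat E_N\le e^{-c(N-J)}\hat E_J$. The theorem follows from $N+1\le(J+1)(N-J+1)$ and $R_N^2\le C\hat E_N$. □

## 5 Parameters Giving the Rate $O(N^{-1/2})$

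For $\delta=(p,q)$ define

$$\mathcal D_\alpha(\delta)=(2-\alpha)\big(\|\delta\|^2+\tfrac32\|Ap\|^2\big)+(Ap)^T(I-3AA^T)q.$$

Let $\Pi$ be the spectral projector of $A^TA$ for the eigenvalues in $[0,10^{-2}]$.

**Lemma 5.1.** *Let $\beta^2<4/3$. For all $z\in[0,1]$, with $\kappa=\frac23-2z$,*

$$\mathcal D_{1+z}(\delta)+4z^2\|\delta\|^2+4zK(\delta)-\|Ap-\kappa q\|^2-\kappa^2\|\Pi p\|^2\ge c\|\delta\|^2.$$

*Proof.* Use a singular value decomposition of $A$, padded with zeros if necessary. The form splits into symmetric $2\times2$ blocks, one for each singular value $\sigma$, with entries

$$a_{11}=(1-z)(1+\tfrac32\sigma^2)-\sigma^2+4z^2-\kappa^2\mathbf 1_{\{\sigma\le0.1\}},$$

$$a_{12}=\tfrac16\sigma(7-9\sigma^2),\qquad a_{22}=\tfrac59(1+3z).$$

If $\sigma\le0.1$, then $a_{11}\ge a_{22}-\sigma^2>1/2$ and $|a_{12}|<1/8$. Otherwise,

$$(1+3z)a_{11}=1+\tfrac12\sigma^2+z\big[2+(1-\tfrac92\sigma^2)z+12z^2\big]\ge1+\tfrac12\sigma^2,$$

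since $2-5z+12z^2>0$. It follows that

$$36(a_{11}a_{22}-a_{12}^2)\ge(4-3\sigma^2)(27\sigma^4-6\sigma^2+5)\ge c.$$

The entries are bounded and $a_{22}>0$, so the blocks are uniformly positive definite. □

**Theorem 5.2.** *Assume (1.3) and one of the following:*

*(a) $\gamma+\beta<2$;*

*(b) the constraints are equalities, $\gamma=1$ and $\beta^2<4/3$.*

*Then $R_N^2\le Cd^2/(N+1)$. For each fixed problem and starting point, $R_N^2=o(1/N)$.*

*Proof.* In case (a), put $\mathcal E_k=E_k$ and $P_k=\alpha\|\delta\|^2-2S(\delta)$.

In case (b), put $\mathcal E_k=E_k+\frac32\|Aw_x\|^2$ and $P_k=-\mathcal D_\alpha(\delta)$. Here $g_\lambda^j=A\tilde x^j-b$ for every index $j$. Writing $\delta=(p,q)$ and averaging, we get

$$Aw_x=-Ap-(I-AA^T)q.\tag{5.1}$$

By (3.4), (3.5) and (5.1), in both cases

$$\mathcal E_{k+1}\le\mathcal E_k+\alpha_k\big[P_k-(\tfrac12-\tfrac8\ell)T_k\big].$$

We claim that, for large $\ell$,

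$$P_k\le-c\|\delta\|^2+T_k/4.\tag{5.2}$$

This is clear if $\delta=0$ or $T\ge\sqrt\ell\,U$. In the remaining case, normalize $U=1$ by homogeneity. By (3.6), the numbers $\delta^T\bar g$, $K(\bar g)$ and $\|g\|^2-1$ are $O(\ell^{-1/2})$. We write $o(1)$ for terms that vanish uniformly as $\ell\to\infty$.

*Case (a).* The form $S_0(v)=\frac\beta2\|v\|^2-K(v)$ is positive semidefinite. The triangle and Cauchy–Schwarz inequalities give

$$S_0(g)\le\Big(\sqrt{\beta/2}\,\|\bar g\|+\sqrt{S_0(\delta)}\Big)^2+o(1)\le\frac\beta2+\frac{S_0(\delta)}{\|\delta\|^2}+o(1).$$

Hence $\alpha\le\gamma(1+S_0(\delta)/\|\delta\|^2)+o(1)$. It follows that

$$P_k\le(\gamma+\beta-2+o(1))\|\delta\|^2-(2-\gamma)S_0(\delta),$$

which proves (5.2).

*Case (b).* Lemma 5.1 with $z=0$ gives $\mathcal D_1(\delta)\ge c\|\delta\|^2$. This settles the case $\alpha\le1$. It also settles the case $\|\delta\|\le\ell^{-1/8}$, because then $\alpha=1+o(1)$.

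Suppose now that $\alpha=1+z$ with $0<z<1$, and that $\|\delta\|>\ell^{-1/8}$. By (5.1) and (3.4), $\|A\bar g_x\|=O(\ell^{-1/2})$. The same bound therefore holds for $\|(I-\Pi)\bar g_x\|$. With $v=(-\kappa\Pi p,\,Ap-\kappa q)$, the bound on $\delta^T\bar g$ gives

$$K(g)=K(\delta)+\bar g^Tv+O(\ell^{-1/2}).$$

The step rule (3.1) reads $z\|g\|^2+K(g)=0$. Multiplying by $4z$ and completing the square in $\bar g$, we obtain

$$4z^2\|\delta\|^2+4zK(\delta)-\|v\|^2\le O(\ell^{-1/2})=o(1)\|\delta\|^2.$$

Lemma 5.1 now proves (5.2).

Fix $\ell$ large. Then $\mathcal E_{k+1}\le\mathcal E_k-c(\|\delta^k\|^2+T_k)$. Together with (3.4), this gives

$$c\|g^k\|^2\le\mathcal E_k\le C(\|g^k\|^2+\|\delta^k\|^2+T_k).$$

Thus $\mathcal E_k$ is nonincreasing and, by (3.3), $\sum_k\mathcal E_k\le Cd^2$. Both assertions follow. □

**Remark 5.3.** For the dual-primal order of [15, Remark 4.6], one has $S(v)=\|v\|^2+K(v)$, while (3.2) is unchanged. Theorems 4.2 and 5.2(a) hold for that method by the same proofs, with the sign of $K$ reversed in (4.2) and in $S_0$.

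## 6 Worst-Case Examples

We construct problems on which the rule (2.2) returns a constant step. Throughout this section,

$$0<\alpha<\gamma<2,\qquad\beta<2,\qquad\beta^2\alpha(4-\alpha)>4.\tag{6.1}$$

In particular, $\beta>1$.

### 6.1 Scalar Modes

A *mode* consists of a number $\sigma\in[0,\beta]$ and real sequences $x_k,\lambda_k,\tilde x_k$, indexed by $k\in\mathbb Z$, such that

$$(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)-\alpha g_k,\qquad g_k=\big(x_k-(1-\sigma^2)\tilde x_k,\ \sigma\tilde x_k\big).$$

Its *force* is $a_k=x_k+\sigma\lambda_k-\tilde x_k$. Form $S$ with $A=\sigma$ and put $\tilde x_\infty=0$. For $h\in\mathbb Z\cup\{\infty\}$ define

$$I(k)=\gamma S(g_k)-\alpha\|g_k\|^2,\qquad V(k,h)=a_k(\tilde x_k-\tilde x_{k+h}),\qquad\bar V(h)=\sum_kV(k,h).$$

All forces below have finite support. A *mixture* is a finite nonnegative measure on a uniformly bounded family of modes. Its functions $I,V,\bar V$ are obtained by integration.

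**Lemma 6.1.** *Suppose that a mixture satisfies $I(k)=0$ and $V(k,h)\ge0$ for $0\le k\le N$ and all $h$. Then there is an equality-constrained problem (1.1), with $\theta=0$, $b=0$, a polytope $\mathcal X$ and a diagonal matrix $A$ of norm $\beta$, for which $0$ is a saddle point. For a suitable starting point, the method with $r=s=1$ satisfies*

$$\|u^0\|^2=\int(x_0^2+\lambda_0^2),\qquad\|A\tilde x^N\|^2=\int\sigma^2\tilde x_N^2.$$

*Proof.* We need only the two displayed integrals, the values $I(k)$ for $0\le k\le N$, and the values $V(k,h)$ with $k+h\in\{0,\dots,N,\infty\}$. By Carathéodory's theorem for integrals, a finitely supported measure reproduces these finitely many numbers.

Multiply each of its modes by the square root of its weight, and use it as one coordinate of $x^k,\lambda^k,\tilde x^k$. Append a zero mode with $\sigma=\beta$. Let

$$A=\operatorname{diag}(\sigma),\qquad\mathcal X=\operatorname{conv}\{0,\tilde x^0,\dots,\tilde x^N\}.$$

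The inequalities $V\ge0$ say that $\tilde x^k=P_{\mathcal X}(x^k+A^T\lambda^k)$, which is (2.1). The equality $I(k)=0$ says that (2.2) selects the step $\alpha$ whenever $g^k\ne0$. If $g^k=0$, the step is immaterial. □

We use two kinds of mixtures. The first oscillates rapidly and makes $\bar V$ strictly positive.

**Lemma 6.2.** *There are a mixture of two finitely supported modes with $\sigma=\beta$, and numbers $\varepsilon_0,h_0>0$, all depending only on $\alpha$ and $\beta$, such that the functions $\bar V_f,I_f$ of this mixture satisfy*

$$\bar V_f(h)\ge\varepsilon_0\quad(h\ne0),\qquad\bar V_f(h)=1\quad(|h|>h_0).$$

*Moreover, $p_\gamma:=-\sum_kI_f(k)\ge2$, and $p_\gamma\to2$ as $\gamma\to2$.*

*Proof.* Let $(\mathsf Zy)_k=y_{k+1}$ and $\mathsf D=(\mathsf Z-1)/\alpha$. Every finitely supported sequence $y$ defines a mode by

$$x=(1-\beta^2)\mathsf Dy,\qquad\lambda=-\beta(\mathsf D+1)y,\qquad\tilde x=\mathsf D(\mathsf D+1)y=:f_1(\mathsf Z)y.$$

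Its force is $a=-(\mathsf D^2+2\beta^2\mathsf D+\beta^2)y=:f_2(\mathsf Z)y$. With $f(z)=f_1(1/z)f_2(z)$, we have, in $\ell^2(\mathbb Z)$,

$$\bar V(h)=\langle f(\mathsf Z)y,(1-\mathsf Z^h)y\rangle.$$

Put $\iota=2/\alpha>1$. Direct calculation gives $f(1)=0$, $f'(1)=\beta^2/\alpha$, and

$$f(-1)=\iota(\iota-1)\frac{\beta^2\alpha(4-\alpha)-4}{\alpha^2}>0,\qquad f'(-1)=\frac{(\beta^2-1)\iota^2+\beta^2(\iota-1)^2}{\alpha}>0.$$

Let $\kappa=f'(-1)/f'(1)>0$. Then the Laurent polynomial $f(-z)+\kappa f(z)-f(-1)$ is divisible by $(z-1)^2$.

Take $\phi_k=\max(T-|k|,0)$ for a large integer $T$. Mix the mode $y_k=(-1)^k\phi_k$, with weight $1$, and the mode $y=\phi$, with weight $\kappa$. Note that $\|(\mathsf Z-1)^2\phi\|=\sqrt6$, while $\|(1-\mathsf Z^h)\phi\|^2\ge T$ for $h\ne0$.

For even $h\ne0$, the divisibility gives

$$\bar V(h)\ge\tfrac12f(-1)\|(1-\mathsf Z^h)\phi\|^2-C\|(1-\mathsf Z^h)\phi\|.$$

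For odd $h$, since $\phi\ge0$,

$$\begin{aligned}\bar V(h)&=\langle f(-\mathsf Z)\phi,(1+\mathsf Z^h)\phi\rangle+\kappa\langle f(\mathsf Z)\phi,(1-\mathsf Z^h)\phi\rangle\\&\ge f(-1)\|\phi\|^2-C\|(\mathsf Z-1)\phi\|\,\|\phi\|.\end{aligned}$$

Here $C$ is independent of $T$ and $h$, so both lower bounds are positive for large $T$. By finite support, $\bar V(h)=\sum_ka_k\tilde x_k$ for large $|h|$, where the sum includes both weighted modes. Normalize this value to $1$.

For any mode, $x_k^2+\lambda_k^2$ increases in one step by $\alpha[\alpha\|g_k\|^2-2S(g_k)-2a_k\tilde x_k]$. Summing over $k$ and over the mixture gives $p_\gamma=2+(2-\gamma)\sum_kS(g_k)$. This proves the last assertions. □

The second kind rotates slowly and spreads a positive $I$ over a long time.

**Lemma 6.3.** *Let $\varepsilon\in(0,1)$ and $b_0=2(1-\varepsilon)/\alpha$. For every sufficiently large integer $\tau$, there is a probability mixture whose functions $\bar V_\tau,I_\tau$ satisfy*

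$$\bar V_f(h)+b_0\bar V_\tau(h)\ge\varepsilon_1:=\tfrac12\min(\varepsilon,\varepsilon_0)\quad(h\ne0),\tag{6.2}$$

$$I_\tau\ge(1-\varepsilon)\frac{\alpha(\gamma-\alpha)}{2-\alpha}\,q_\tau,\qquad\sum_kI_\tau(k)\le C.\tag{6.3}$$

*Here $q_\tau$ is a probability distribution on $\{0,1,\dots\}$, extended by zero, with*

$$q_\tau(j)\ge c_1/\tau\quad(0\le j\le2\tau),\qquad\sum_{k\ge j}q_\tau(k)\le C_1\sqrt{\tau/j}\quad(j\ge1).\tag{6.4}$$

*The constants $c_1\le1\le C_1$ depend only on $\alpha$. The modes are bounded uniformly in $\tau$. For some $k_0$ independent of $\tau$, they vanish before time $-k_0$ and their forces are supported in $[-k_0,-1]$.*

*Proof.* Start a mode at zero and apply the force $a_k=1/k_0$ for $-k_0\le k<0$, and no force otherwise. If $\sigma=0$, then $\lambda_k=0$ and

$$x_k=-\alpha\sum_{j<k}a_j,\qquad\tilde x_k=x_k-a_k\le0,\qquad\sum_ka_k\tilde x_k\ge-\frac\alpha2-\frac1{k_0}.\tag{6.5}$$

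For small $\sigma$, put $\zeta_k=x_k+\mathrm i\sqrt{1-\sigma^2}\,\lambda_k$. Then $\zeta_0=-\alpha+o(1)$ as $\sigma\to0$. For $k\ge0$,

$$\zeta_{k+1}=\big(1-\alpha\sigma^2-\mathrm i\alpha\sigma\sqrt{1-\sigma^2}\big)\zeta_k=:\varrho e^{-\mathrm i\omega}\zeta_k,\tag{6.6}$$

where $\varrho^2=1-\alpha(2-\alpha)\sigma^2$ and $\omega=\alpha\sigma+O(\sigma^3)$. Uniformly in $k\ge0$, it follows that

$$\tilde x_k=-\alpha\exp\Big(-\frac{2-\alpha}{2\alpha}\omega^2k\Big)\cos k\omega+o(1),$$

$$I(k)=(1+o(1))\frac{\alpha(\gamma-\alpha)}{2-\alpha}(1-\varrho^2)\varrho^{2k}.$$

Also $I(k)\ge0$ for all $k$ once $\gamma(1-\sigma/2)\ge\alpha$.

Choose $\sigma$ at random so that $\omega$ has density $2\sqrt\tau(1-\sqrt\tau\,\omega)$ on $[0,\tau^{-1/2}]$. Put $q_\tau(k)=\mathbb E[(1-\varrho^2)\varrho^{2k}]$ for $k\ge0$. Then (6.3) holds for large $\tau$. The bounds (6.4) follow because $1-\varrho^2$ is comparable to $\omega^2$ and $\sum_{k\ge j}q_\tau(k)=\mathbb E\varrho^{2j}$.

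The symmetric triangular function and the Gaussian have nonnegative Fourier transforms, and hence so does their product. Therefore $\mathbb E\tilde x_k\le o(1)$ as $\tau\to\infty$, uniformly in $k$. With (6.5), this gives

$$\bar V_\tau(h)\ge-\alpha/2-1/k_0-o(1)\qquad\text{for all }h.$$

For $|h|\le h_0$, (6.5) also gives $|\bar V_\tau(h)|\le3h_0/k_0+o(1)$. Taking first $k_0$ and then $\tau$ large proves (6.2). □

### 6.2 The Lower Bounds

**Theorem 6.4.** *Let $\beta,\gamma\in(0,2)$ satisfy $\beta^2\gamma(4-\gamma)>4$. There are $\bar\nu<1$ and $c>0$ with the following property. For infinitely many $N$, some problem of the form in Lemma 6.1 and some starting point with $d>0$ satisfy*

$$R_N^2\ge\|A\tilde x^N-b\|^2\ge c\,d^2N^{-\bar\nu}.$$

*For fixed $\beta\in(1,2)$, one can choose $\bar\nu$ so that $\bar\nu\to1/2$ as $\gamma\to2$.*

*Proof.* Choose $\alpha$ as in (6.1), a number $\varepsilon\in(0,1)$, and an integer $\varkappa\ge4$. Put

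$$\eta=(1-\varepsilon)^2\frac{2(\gamma-\alpha)}{p_\gamma(2-\alpha)}\in(0,1),\qquad\xi=1-\eta+\frac{2C_1}{\sqrt\varkappa},\qquad\Theta=1+\frac{c_1\eta}{2\xi}.$$

Then $1<\Theta\le\sqrt\varkappa$. Fix an integer $\tau_{\min}$ from which Lemma 6.3 applies. For a large integer $l$, let $N=\tau_{\min}\varkappa^l$ and $\tau_i=N\varkappa^{1-i}$. For $0\le i\le l$, write $I_i,\bar V_i,q_i$ for the objects of Lemma 6.3 with $\tau=\tau_{i+1}$.

**Step 1: weights that grow in stages.** Let $v_0$ equal $N/(c_1\eta)$ at $k=-N$ and vanish elsewhere. For $1\le i\le l$, call $N-\tau_i\le k<N-\tau_{i+1}$ *stage $i$*. Define

$$v_i(k)=\frac{\Theta^{i-1}}{\xi}\cdot\frac{k-N+\tau_i+1}{\tau_i}$$

on stage $i$, and $v_i=0$ elsewhere. With $*$ denoting convolution on $\mathbb Z$, put

$$\mathcal W=\frac{b_0}{p_\gamma}\sum_{i=0}^lI_i*v_i.$$

By (6.3), $\mathcal W\ge\eta\sum_iq_i*v_i$. We estimate these terms using (6.4).

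First, $\eta\,q_0*v_0\ge1$ on $[0,N]$. Second, the last $\tau_{i+1}$ values of $v_i$ on its stage are at least $\Theta^{i-1}/(2\xi)$. Hence

$$\eta\,q_i*v_i\ge\Theta^i-\Theta^{i-1}\qquad\text{on }[N-\tau_{i+1},N].$$

Third, on stage $i$,

$$v_i-\eta\,q_i*v_i\le\frac{\Theta^{i-1}}\xi\Big(1-\eta+\frac1{\tau_i}\sum_jq_i(j)\min(j,\tau_i)\Big)\le\Theta^{i-1}.$$

Combining the three estimates, we obtain

$$\mathcal W\ge\sum_{i=1}^lv_i\ \text{ on }\mathbb Z,\qquad\mathcal W\ge1\ \text{ on }[0,N],\qquad\mathcal W(N)\ge\Theta^l.\tag{6.7}$$

**Step 2: superposition.** Let $P=-I_f/p_\gamma$, a finitely supported sequence with sum $1$. Let $\mathcal U(j)=e^{-\varepsilon_2|j|}$, where $\varepsilon_2>0$ is small and independent of $N$.

For a nonzero summable $v\ge0$, consecutive values of $\mathcal U*v$ have ratio in $[e^{-\varepsilon_2},e^{\varepsilon_2}]$. In particular,

$$P*\mathcal U*v=(1+O(\varepsilon_2))\,\mathcal U*v\ge0.$$

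For every $j\in\mathbb Z$, take the mixture of Lemma 6.2 delayed by $j$, with weight $(\mathcal U*\mathcal W)(j)$. For every $i$ and $j$, take the $i$-th slow mixture delayed by $j$, with weight $b_0(P*\mathcal U*v_i)(j)$. The sum of all these mixtures satisfies exactly

$$I=-p_\gamma P*\mathcal U*\mathcal W+b_0P*\mathcal U*\sum_iI_i*v_i=0.$$

The modes are uniformly bounded, and the undelayed forces have a common finite support. Hence, uniformly in $h$,

$$V(k,h)=(\mathcal U*\mathcal W)(k)\big(\bar V_f(h)+O(\varepsilon_2)\big)+b_0\sum_{i=0}^l(\mathcal U*v_i)(k)\big(\bar V_i(h)+O(\varepsilon_2)\big).$$

For $0\le k\le N$ and $h\ne0$, Lemma 6.2, (6.2) and (6.7) give

$$V(k,h)\ge(\varepsilon_1-O(\varepsilon_2))(\mathcal U*\mathcal W)(k)-CNe^{-\varepsilon_2N},$$

where the last term accounts for $i=0$. This is positive for small $\varepsilon_2$ and large $N$. Since $V(k,0)=0$, Lemma 6.1 applies.

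**Step 3: the rate.** Only modes with delay at most a fixed constant can be nonzero at time $0$. The sequences $v_i$ with $i\ge1$ are supported in $[0,N]$, and $\sup\mathcal W\le C\sum_i\max v_i$. Therefore

$$d^2=\|u^0\|^2\le C\sum_{i=0}^l\max v_i\le CN.$$

The modes of Lemma 6.2 alone give

$$\|A\tilde x^N\|^2\ge c\,\mathcal W(N)\ge c\,\Theta^l.$$

In particular $u^0\ne0$. This proves the first assertion, with

$$\bar\nu=1-\frac{\log\Theta}{\log\varkappa}\in\Big[\frac12,1\Big).$$

For the second assertion, fix $\beta\in(1,2)$ and $\alpha<2$ with $\beta^2\alpha(4-\alpha)>4$. Given $\varkappa$, take $\varepsilon$ small. Since $p_\gamma\to2$, we have $1-\eta\le\varkappa^{-1/2}$ for all $\gamma$ close enough to $2$. Then $\Theta\ge c_1\sqrt\varkappa/(12C_1)$. The constants $c_1,C_1$ depend only on $\alpha$, so $\bar\nu\le\frac12+O(1/\log\varkappa)$. As $\varkappa$ is arbitrary, the proof is complete. □

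**Remark 6.5.** The lower bound on $R_N$ also holds for inequality constraints. Take $\theta(x)=\hat\lambda^TAx$ and add $\hat\lambda$ to the initial multiplier. If the entries of $\hat\lambda$ are large, the projection onto $\Lambda$ is inactive up to iteration $N$. The residuals are then unchanged, and $(0,\hat\lambda)$ is a saddle point.

**Remark 6.6.** The exponent $\nu=1$ in Theorem 5.2 cannot be increased. Take $\theta=0$, $\mathcal X=\mathbb R$, $b=0$, $A=\sigma=N^{-1/2}$ and $u^0=(1,0)$. Then (6.6) holds with $\alpha_k$ in place of $\alpha$, and $R_N^2\ge\sigma^2|\zeta_N|^2\ge N^{-1}(1-1/N)^N$.

**Remark 6.7.** For each $\beta\in(1,2)$, Theorems 4.2 and 6.4 show that the supremum of the exponents $\nu$ in (1.4) tends to exactly $1/2$ as $\gamma\to2$. Theorems 5.2 and 6.4 give two sharp thresholds for $\nu=1$:

- for equality constraints and $\gamma=1$, the threshold is $rs=\frac34\|A^TA\|$;
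- for $\beta=\sqrt2$ and either type of constraint, it is $\gamma=2-\sqrt2$.

In particular, a dimension-free $O(N^{-1/2})$ residual bound fails under the condition $rs\ge\frac12\|A^TA\|$ of [15] for every $\gamma\in[1,2)$. We have not determined the behavior at the thresholds themselves, or the exact exponent for a fixed pair $(\beta,\gamma)$ outside the range of Theorem 5.2.
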